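# Safeguarded ProLand: The Optimal Stationarity–Feasibility Trade-off for LoRA Without Factor Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

ProLand (Zhou et al., 2026) trains a low-rank adapter $BA$ with spectral steps, while a Landing correction keeps $B$ near the Stiefel manifold. Its convergence theorem assumes that the singular values of $A$ stay bounded above and away from zero, which excludes the standard initialization $A=0$. We remove this assumption with a safeguard that is inactive on well-conditioned trajectories. The resulting method attains stationarity $O(T^{-1/2})$ with exact gradients and $O(T^{-1/4})$ with stochastic gradients. Its output has constraint violation $O(T^{-k})$ for any prescribed $k$.

We also determine the cost of staying nearly feasible throughout the run. For rank $r\ge2$ and average violation $v$, the optimal stationarity error is of order
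$$\sqrt r\,\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}+\Big(\frac{rL\Delta}{T\sqrt v}\Big)^{1/2},$$
where $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. The lower bound covers all Landing methods that are deterministic given their oracle answers and have bounded loss.

## 1 Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen weight matrix through an increment $BA$ (Hu et al., 2022). Requiring $B^\top B=I$ removes redundancy among the columns of $B$. Landing methods impose such a constraint gradually, through a correction term instead of a retraction (Ablin and Peyré, 2022).

ProLand (Zhou et al., 2026) couples this correction with a Muon-style direction for the product $BA$. Its main theorem bounds stationarity and constraint violation by $O(T^{-1/2})$ and $O(T^{-1})$ with exact gradients, and by $O(T^{-1/4})$ and $O(T^{-3/2})$ with stochastic gradients. The theorem requires
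$$0<a_-\le\sigma_r(A_t)\le\|A_t\|_{\rm op}\le A_{\max}\quad\text{for all }t,\text{ almost surely}.\tag{1}$$
This is a hypothesis on the trajectory, and the method does not enforce it. Zhou et al. show that a single step can leave the safe region when $\sigma_r(A_t)$ is small. They also note that their analysis does not cover the passage from $A=0$ to the regime (1). We determine what can be achieved without (1).

**First, both stationarity rates hold unconditionally.** When $A$ has a small singular value, our method alternates between windows that fix the column space of $B$ and windows that fix the row space of $A$. It keeps ProLand's factor formulas, Landing correction and single gradient sample per step. On well-conditioned trajectories it is ProLand, so we also remove the hypothesis on $A_{\max}$ for the unmodified algorithm.

**Second, feasibility along the trajectory has an exact price.** Without (1), average violation $O(T^{-1})$ forces stationarity error $\Omega(T^{-1/4})$, and average violation $O(T^{-3/2})$ forces $\Omega(T^{-1/8})$. Both statements hold even with exact gradients. Hence neither pair of rates of Zhou et al. can hold along the whole trajectory once (1) is dropped. Our method attains the entire trade-off curve as the window length varies, with optimal dependence on $r,L,\Delta$ and $\sigma$.

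### 1.1 Related Work and Positioning

The closest work is Zhou et al. (2026). We use their factor directions, Gram recursion and polar alignment inequality. We also use their division of the momentum error into drift and noise, which follows the analysis of normalized momentum by Cutkosky and Mehta (2020). The stochastic analysis of LoRA-TSD likewise assumes two-sided bounds on the singular values of the factors (Andriianov et al., 2026). Without such bounds, Wang et al. (2026) obtain complexities $O(\varepsilon^{-4})$ with exact gradients and $O(\varepsilon^{-8})$ with bounded variance, for the different criterion of small factor gradients.

The ingredients of our safeguard have precedents. Descent in one-sided subspaces appears in Schneider and Uschmajew (2015). Olikier, Uschmajew and Vandereycken (2023) use it to prove a deterministic $O(T^{-1/2})$ rate free of small singular values, with re-orthogonalization at every step. Olikier and Absil (2023) discard small singular values in such a method, and AltLoRA combines alternating updates with momentum (Yu et al., 2025). These works do not treat Landing iterations, in which rotating the basis creates constraint violation.

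Upper bounds for Landing methods are given by Ablin et al. (2024), Zhang et al. (2026) and Zeng et al. (2026). Our lower bound uses the resisting-oracle and zero-chain techniques (Nemirovski and Yudin, 1983; Carmon et al., 2020). Its new element is a chain in which each link can be discovered only by rotating the column space of $B$ through a constant angle. We know of no earlier lower bound relating violation to stationarity for this problem. The noise term of our lower bound is deduced from Arjevani et al. (2023).

## 2 Problem Setup and Preliminaries

We minimize $f(BA)$ over $B\in{\rm St}(m,r)=\{B\in\mathbb R^{m\times r}:B^\top B=I_r\}$ and $A\in\mathbb R^{r\times n}$. The constraint violation is $\|C(B)\|_{\rm op}$, where $C(B)=B^\top B-I_r$. The letter $c$ denotes positive universal constants that may change from line to line.

**First-order product geometry.** Put $P_B=BB^\dagger$ and $P_A=A^\dagger A$. The map
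$$\Pi_{B,A}Z=P_BZ+(I-P_B)ZP_A=Z-(I-P_B)Z(I-P_A)$$
is an orthogonal projector, and every matrix in its range has rank at most $2r$. As in Zhou et al., stationarity is measured by $\|R\|_*$, where $R=\Pi_{B,A}F$ and $F=\nabla f(BA)$. Since $P_BR=P_BF$ and $RP_A=FP_A$,
$$\max\{\|P_BF\|_*,\|FP_A\|_*\}\le\|R\|_*\le\|P_BF\|_*+\|FP_A\|_*.\tag{2}$$
For orthogonal projectors of equal rank we use the identity $\|P-P'\|_{\rm op}=\|(I-P)P'\|_{\rm op}$.

**Polar factor and spectral–nuclear duality.** For a compact SVD $J=U\Sigma V^\top$, let ${\rm polar}(J)=UV^\top$, with ${\rm polar}(0)=0$. Duality and scale invariance give, for all $S$ and $\nu>0$,
$$\langle S,{\rm polar}(J)\rangle\ge\|S\|_*-2\|J/\nu-S\|_*.\tag{3}$$

## 3 The Safeguarded ProLand Method

Time is divided into windows of length $N$, and window $j\ge0$ starts at $t=jN$. Each window has a mode, which determines the active projector and the step size.

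| Mode | $\Pi_tZ$ | $\gamma_t$ |
|---|---|---|
| joint | $\Pi_{B_t,A_t}Z$ | $\gamma$ |
| column | $P_{B_t}Z$ | $\gamma$ |
| row | $ZP_{A_t}$ | $\gamma/12$ |

**Algorithm 1.** The inputs are $B_0\in{\rm St}(m,r)$, an arbitrary $\tilde A_0$, integers $T,N$ and $\tau\ge0$, a momentum coefficient $\beta=1-\alpha\in[0,1)$, step sizes $\gamma,\rho>0$, and a threshold $a\in(0,\infty]$. For $t=0,\dots,T-1$:

1. Set $A_t=\tilde A_t$. If $t=jN$, start window $j$ as follows.
   - The mode is joint if $\sigma_r(\tilde A_t)\ge\max\{a,3N\gamma\}$. Otherwise it is column for even $j$ and row for odd $j$.
   - In row mode, truncate $A_t$ by setting its singular values below $N\gamma/4$ to zero.
   - Reset $H_{t-1}=0$, unless $j\ge1$ and windows $j-1$ and $j$ are both joint.
2. Obtain a gradient estimate $G_t$ at $W_t=B_tA_t$, and set
$$H_t=\beta\Pi_tH_{t-1}+\alpha\Pi_tG_t,\qquad J_t=\beta H_t+\alpha\Pi_tG_t,\qquad Y_t={\rm polar}(J_t).$$
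3. With $D_{A,t}=B_t^\dagger Y_t$, $D_{B,t}=(I-P_{B_t})Y_tA_t^\dagger$ and $C_t=C(B_t)$, set
$$\tilde A_{t+1}=A_t-\gamma_tD_{A,t},\qquad B_{t+1}=B_t-\gamma_tD_{B,t}-\rho B_tC_t.$$

For the output, draw an odd $j$ with $(j+1)N\le T$ uniformly and independently. Let $\hat A=A_{jN}$, and obtain $\hat B$ from $B_{jN}$ by $\tau$ Landing steps $B\leftarrow B-\rho BC(B)$. These steps need no gradients.

**Relation to ProLand.** If every window is joint, the loop is exactly ProLand with zero initial momentum.

**Low-rank implementation.** The active projections require only the factor gradients, because $P_BG=(B^\dagger)^\top(B^\top G)$ and $GP_A=(GA^\top)(A^\dagger)^\top$. The matrices $H_t,J_t,Y_t$ have rank at most $2r$. Storing them as thin factors, as Zhou et al. do, costs $O((m+n)r^2)$ operations per step and $O((m+n)r)$ memory.

## 4 Theoretical Analysis

We work in exact arithmetic. Write $F_t=\nabla f(W_t)$ and $S_t=\Pi_tF_t$, and set $A_T=\tilde A_T$. Let $\hat R$ and $\hat C$ be the values of $R$ and $C$ at the output.

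**Assumption 4.1 (Objective and oracle).** The gradient of $f$ is $L$-Lipschitz in the Frobenius norm, and $f(W_0)-\inf f\le\Delta$. Conditionally on the history before $G_t$ is drawn, $\zeta_t=G_t-F_t$ has mean zero and expected squared Frobenius norm at most $\sigma^2$.

The parameters of Algorithm 1 always satisfy
$$0<\rho\le\tfrac12,\qquad N\ge\max\{40/\rho,\,1/\alpha\},\qquad T\ge2N.\tag{4}$$

**Proposition 4.1 (Feasibility without factor regularity).** For every sequence of gradient estimates and all $0\le t\le T$,
$$\|C_t\|_{\rm op}\le\frac1{\rho N^2},\qquad\|C_tA_t\|_{\rm op}\le\frac{2\gamma}{\rho N}.$$
If $\sigma_r(A_i)\ge a_->0$ for all $i<t$, then also $\|C_t\|_{\rm op}\le\gamma^2/(\rho a_-^2)$.

The bound on $C_tA_t$ replaces the hypothesis on $A_{\max}$. It shows that Landing moves the product by $O(\gamma/N)$, however large $A_t$ is.

**Theorem 4.2 (Unconditional convergence).** Under Assumption 4.1 and (4), we have $\|\hat C\|_{\rm op}\le(1-\rho)^\tau/(\rho N^2)$ and
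$$\mathbb E\|\hat R\|_*+\frac1T\sum_{t<T}\mathbb E\|S_t\|_*\le c\Big(1+\frac{NT\gamma^2}{a^2}\Big)\Big(\frac{\Delta}{\gamma T}+rLN\gamma+\sigma\sqrt{r\alpha}\Big).\tag{5}$$
Fix $\rho$, $a$ and $k>0$, and take $\tau=\lceil k\rho^{-1}\log T\rceil$. For all sufficiently large $T$, we have $\|\hat C\|_{\rm op}\le T^{-k}$ and the following.

**(i) Deterministic case.** If $\sigma=0$, $\beta$ and $N$ are fixed, and $\gamma=\theta T^{-1/2}$, then $\mathbb E\|\hat R\|_*=O(T^{-1/2})$.

**(ii) Stochastic case.** If $\alpha=c_\beta T^{-1/2}$, $N=\lceil1/\alpha\rceil$ and $\gamma=c_\gamma T^{-3/4}$, then $\mathbb E\|\hat R\|_*=O(T^{-1/4})$. Every iterate has violation $O(T^{-1})$.

**(iii) Unmodified ProLand.** Run ProLand with the parameters of (i) or (ii), from a feasible $B_0$ and zero momentum. Suppose only that $\sigma_r(A_t)\ge a_->0$ for all $t$, almost surely. Then its average expected stationarity is $O(T^{-1/2})$ or $O(T^{-1/4})$, and every iterate has violation $O(T^{-1})$ or $O(T^{-3/2})$, respectively.

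A longer window improves the feasibility of the iterates but enlarges the term $rLN\gamma$. We next show that this conflict is unavoidable.

A *deterministic Landing method* receives $f(W_t)$ and the full gradient $\nabla f(W_t)$ for $t=0,\dots,T-1$. As a function of its past answers, it chooses an arbitrary $A_{t+1}$ and sets
$$B_{t+1}=B_t-D_t-\rho_tB_tC_t,\qquad B_t^\top D_t+D_t^\top B_t=0,\qquad0\le\rho_t\le\tfrac12.\tag{6}$$
It finally names at most $T$ candidate outputs $(B,A)$ with ${\rm rank}\,B=r$, which need not be iterates. The updates of ProLand and Algorithm 1 have this form.

**Theorem 4.3 (The price of feasibility).** Let $r\ge2$, $T\ge1$ and $v,L,\Delta,\Delta'>0$. There are dimensions $m\le3r$ and $n$, and an initial pair with $B_0\in{\rm St}(m,r)$, with the following property. For every deterministic Landing method there is an $L$-smooth $f$ with $f(W_0)-\inf f\le\Delta$ such that, if
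$$\frac1T\sum_{t=1}^T\|C_t\|_{\rm op}\le v,\tag{7}$$
then every candidate with $f(BA)\le f(W_0)+\Delta'$ satisfies
$$\|R\|_*\ge c\,\Big(\frac{rL\Delta}{1+T\sqrt v}\Big)^{1/2}.$$

The margin $\Delta'$ is arbitrary and does not affect $c$. The proof uses (7) only to bound the total rotation of the column space. Exempting $O(\log T)$ initial iterates from (7), as Zhou et al. do, therefore adds only $O(\log T)$ to the denominator.

To combine the two theorems, fix $r,L,\Delta,\sigma,T,v$. Consider methods of the form (6) that receive $G_t$, are deterministic given these answers, and return a possibly random candidate. Call such a method *admissible* if there is a finite $\Delta'$ such that, on all instances of Assumption 4.1, it satisfies (7) and its candidates have loss at most $f(W_0)+\Delta'$. Instances range over all dimensions and all initial pairs with feasible $B_0$.

**Corollary 4.4 (Optimal trade-off).** Let $r\ge2$, $0<v\le1$ and $T\ge c\max\{v^{-1/2},\sigma^2/(L\Delta)\}$ with $c$ sufficiently large. The smallest worst-case value of $\mathbb E\|\hat R\|_*$ among admissible methods is, up to universal factors,
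$$\sqrt r\,\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}+\Big(\frac{rL\Delta}{T\sqrt v}\Big)^{1/2}.$$
Algorithm 1 attains this order with $\|C_t\|_{\rm op}\le v$ at every iterate.

## 5 Conclusion

A safeguard gives ProLand's stationarity rates from any initial $A$, with no hypothesis on the trajectory. The resulting trade-off between stationarity and feasibility is optimal among admissible Landing methods.

The results have some limits. For unmodified ProLand we remove only the upper bound in (1). The lower bound uses a chosen initial pair, and it does not cover $r=1$ or methods with additional internal randomness. At rank-deficient products, $\|R\|_*$ measures stationarity of the factorized problem, which is weaker than Bouligand stationarity on the bounded-rank variety. We have not tested the safeguard experimentally.

## A Pathwise Feasibility and Safe-Region Analysis

This appendix proves Proposition 4.1. In all appendices, a matrix norm without a subscript is the operator norm.

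Put $g_\rho(C)=(1-2\rho)I+(\rho^2-2\rho)C+\rho^2C^2$. For $B^+=B(I-\rho C)-D$ with $C=C(B)$, direct expansion gives
$$C(B^+)=g_\rho(C)C-(I-\rho C)B^\top D-D^\top B(I-\rho C)+D^\top D.\tag{8}$$
If $\|C\|\le1/2$ and $0\le\rho\le1/2$, then $\|g_\rho(C)\|\le1-2\rho+(2\rho-\rho^2)/2+\rho^2/4\le1-\rho$.

**Lemma A.1 (Geometry of a window).** All iterates satisfy $\|C_t\|\le1/(\rho N^2)$ and $\|B_t\|,\|B_t^\dagger\|\le6/5$. Every step satisfies $\gamma_t\|D_{B,t}\|\le1/N$. Moreover:

- in column mode, $D_{B,t}=0$ and $P_{B_{t+1}}=P_{B_t}$;
- in row mode, $P_{\tilde A_{t+1}}=P_{A_t}$;
- in joint mode, $\sigma_r(A_t)$ and $\sigma_r(\tilde A_{t+1})$ are at least $\frac12\max\{a,3N\gamma\}$.

*Proof.* We have $C_0=0$. Suppose the bound on $C_i$ holds for $i\le t$. Since $\rho N^2\ge3200$, the bounds on $B_i$ and $B_i^\dagger$ follow, and $\|D_{A,i}\|\le6/5$.

In column mode, $Y_t=P_{B_t}Y_t$. Hence $D_{B,t}=0$, and $B_{t+1}=B_t(I-\rho C_t)$ has the same range as $B_t$.

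In the other two modes, the nonzero singular values of $A$ at the start of the window are at least $3N\gamma_t$. By Weyl's inequality, each changes by at most $\frac65N\gamma_t$ up to and including $\tilde A_{t+1}$, so each retains at least half its size. This proves the claim for joint mode. In row mode, $Y_i=Y_iP_{A_i}$ throughout the window, so the row space cannot grow. The rank does not drop, so the row space is constant. In both modes we obtain $\gamma_t\|D_{B,t}\|\le\gamma_t\|A_t^\dagger\|\le1/N$.

Since $B_t^\top D_{B,t}=0$, equation (8) gives
$$\|C_{t+1}\|\le(1-\rho)\|C_t\|+\gamma_t^2\|D_{B,t}\|^2\le\frac1{\rho N^2}.\tag{9}$$
This closes the induction. ∎

*Proof of Proposition 4.1.* The first bound is part of Lemma A.1. The last follows by iterating the first inequality in (9) with $\|D_{B,i}\|\le1/a_-$. For the second bound, (8) gives
$$C_{t+1}\tilde A_{t+1}=g_\rho(C_t)C_tA_t+\gamma_t^2D_{B,t}^\top(D_{B,t}A_t)-\gamma_tC_{t+1}D_{A,t}.$$
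Here $D_{B,t}A_t=(I-P_{B_t})Y_tP_{A_t}$ has norm at most one. Truncation multiplies $\tilde A_{t+1}$ on the right by an orthogonal projector. Therefore
$$\|C_{t+1}A_{t+1}\|\le(1-\rho)\|C_tA_t\|+\frac\gamma N+\frac{6\gamma}{5\rho N^2}\le(1-\rho)\|C_tA_t\|+\frac{2\gamma}N,$$
and the bound follows by induction. ∎

## B Product Descent and Polar-Factor Input Tracking

This appendix bounds the effect of one step, of a truncation, and of the momentum error.

Let $b_t=0$ if the momentum is reset at time $t$, and $b_t=\beta$ otherwise. With $\mu_{-1}=0$, define
$$\mu_t=b_t\mu_{t-1}+\alpha,\qquad\nu_t=\beta\mu_t+\alpha,\qquad E_t=J_t/\nu_t-S_t,$$
$$d_t=\tfrac32\sqrt rL\gamma+5\gamma\|F_t\|_{\rm F}/a.$$
Then $\alpha\le\mu_t\le\nu_t\le1$.

Put $\tilde W_{t+1}=B_{t+1}\tilde A_{t+1}$. Let $\tilde S_{t+1}$ be the projection of $\nabla f(\tilde W_{t+1})$ at $(B_{t+1},\tilde A_{t+1})$, taken in the mode of step $t$. For $t+1<T$, it equals $S_{t+1}$ unless the momentum is reset at time $t+1$.

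**Lemma B.1 (One-step descent).** For $t<T$, we have $\|\tilde S_{t+1}-S_t\|_{\rm F}\le d_t$ and
$$f(\tilde W_{t+1})\le f(W_t)-\tfrac12\gamma_t\|S_t\|_*+\gamma\sqrt r\,(3\|E_t\|_{\rm F}+d_t).$$

*Proof.* In every mode, $B_tD_{A,t}+D_{B,t}A_t=\Pi_{B_t,A_t}Y_t=\Pi_tY_t$. Thus
$$\tilde W_{t+1}-W_t=-\gamma_t\Pi_tY_t+Q_t-\Lambda_t,\qquad Q_t=\gamma_t^2D_{B,t}D_{A,t},\quad\Lambda_t=\rho B_tC_t\tilde A_{t+1}.$$
Both remainders have rank at most $r$. Appendix A gives
$$\|Q_t\|\le\frac{6\gamma_t}{5N},\qquad\|\Lambda_t\|\le\frac65\Big(\frac{2\gamma}N+\frac{6\gamma}{5N^2}\Big)\le\frac{3\gamma}N\le\frac{36\gamma_t}N.$$
Since $\|Y_t\|_{\rm F}\le\sqrt{2r}$ and $N\ge80$,
$$\|\tilde W_{t+1}-W_t\|_{\rm F}\le\tfrac32\sqrt r\,\gamma.\tag{10}$$

By (3) and ${\rm rank}\,E_t\le2r$,
$$\langle F_t,\Pi_tY_t\rangle=\langle S_t,Y_t\rangle\ge\|S_t\|_*-3\sqrt r\|E_t\|_{\rm F}.$$
The matrix $\Lambda_t$ lies in the range of $\Pi_t$ in every mode, and so does $Q_t$ in the column and row modes. The remainders lying in this range contribute at most $38\gamma_t\|S_t\|_*/N\le\frac12\gamma_t\|S_t\|_*$ to the inner product with $F_t$. In joint mode, $\|A_t^\dagger\|\le2/a$ gives
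$$|\langle F_t,Q_t\rangle|\le\tfrac{12}5\sqrt r\,\gamma^2\|F_t\|_{\rm F}/a.$$
Smoothness and (10) add at most $\frac98rL\gamma^2$. The last two bounds sum to at most $\gamma\sqrt r\,d_t$, which proves the descent inequality.

In the column and row modes, the active projector is unchanged by the step. In joint mode, each of
$$\|(I-P_{B_t})B_{t+1}B_{t+1}^\dagger\|\quad\text{and}\quad\|\tilde A_{t+1}^\dagger\tilde A_{t+1}(I-P_{A_t})\|$$
is at most $12\gamma/(5a)$. The active projector therefore changes by at most $5\gamma/a$ as an operator for the Frobenius norm. Together with (10), this bounds $\tilde S_{t+1}-S_t$. ∎

Define
$$\Xi=\frac{\sqrt r}T\sum_{t<T}\big(3\|E_t\|_{\rm F}+Nd_t\big).$$

**Lemma B.2 (Descent across windows).** For every $t\le T$,
$$f(W_t)-\inf f+\frac\gamma{24}\sum_{i<t}\|S_i\|_*\le\Delta+\gamma T\,\Xi.\tag{11}$$
Moreover, averaging over the output index $j$,
$$\mathbb E_j\|\Pi_{B_{jN},A_{jN}}F_{jN}\|_*\le\frac4T\sum_{t<T}\|S_t\|_*+8\,\Xi.\tag{12}$$

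*Proof.* Let $s_j$ and $\delta_j$ be the sums of $\|S_t\|_*$ and of $d_t$ over window $j$. Fix an odd $j$ and write $P=P_{B_{jN}}$. Window $j-1$ is joint or column, so $P\nabla f(\tilde W_{jN})=P\tilde S_{jN}$. For each $t$ in that window, $\|\tilde S_{jN}-S_t\|_{\rm F}\le\delta_{j-1}$. Averaging over $t$ gives
$$\|P\nabla f(\tilde W_{jN})\|_*\le s_{j-1}/N+\sqrt r\,\delta_{j-1}.\tag{13}$$

The truncated part $X=\tilde W_{jN}-W_{jN}$ satisfies $X=PX$ and $\|X\|\le N\gamma/3$. Hence $L\|X\|_{\rm F}\le\delta_{j-1}$. Smoothness and (13) yield
$$f(W_{jN})-f(\tilde W_{jN})\le\tfrac13\gamma s_{j-1}+\tfrac12\sqrt r\,N\gamma\,\delta_{j-1}.$$
If window $j-1$ is joint, then $X=0$ by Lemma A.1. Otherwise it is a column window, and its descent term $\frac12\gamma s_{j-1}$ exceeds the first term above by $\frac16\gamma s_{j-1}$. Row steps have $\gamma_t/2=\gamma/24$. Summing these estimates with Lemma B.1 and using $1+N/2\le N$ proves (11).

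By (13) and the bound on $X$,
$$\|PF_{jN}\|_*\le s_{j-1}/N+2\sqrt r\,\delta_{j-1}.$$
Window $j$ is joint or row. If it is complete, the same averaging argument gives
$$\|F_{jN}P_{A_{jN}}\|_*=\|S_{jN}P_{A_{jN}}\|_*\le s_j/N+\sqrt r\,\delta_j.$$
Apply (2) and average over the $\lfloor T/(2N)\rfloor\ge T/(4N)$ output indices to obtain (12). ∎

**Lemma B.3 (Tracking with resets).**
$$\frac1T\sum_{t<T}\mathbb E\|E_t\|_{\rm F}\le10\sigma\sqrt\alpha+\frac NT\sum_{t<T}\mathbb Ed_t.$$

*Proof.* By induction, $H_t-\mu_tS_t=V_t+Z_t$, where
$$V_t=b_t\Pi_t\big(V_{t-1}+\mu_{t-1}(S_{t-1}-S_t)\big),\qquad Z_t=b_t\Pi_tZ_{t-1}+\alpha\Pi_t\zeta_t.$$
Since $J_t-\nu_tS_t=\beta(V_t+Z_t)+\alpha\Pi_t\zeta_t$,
$$\|E_t\|_{\rm F}\le\big(\|V_t\|_{\rm F}+\|Z_t\|_{\rm F}+\alpha\|\zeta_t\|_{\rm F}\big)/\mu_t.$$

At a reset, $V_t=0$. At other times $\mu_{t-1}\le\mu_t$, and Lemma B.1 gives
$$\|V_t\|_{\rm F}/\mu_t\le\beta\big(\|V_{t-1}\|_{\rm F}/\mu_{t-1}+d_{t-1}\big).$$
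Hence $\sum_t\|V_t\|_{\rm F}/\mu_t\le\alpha^{-1}\sum_td_t\le N\sum_td_t$.

Both $b_t$ and $\Pi_t$ are determined before $G_t$ is drawn. Thus $\mathbb E\|Z_t\|_{\rm F}^2\le\beta^2\mathbb E\|Z_{t-1}\|_{\rm F}^2+\alpha^2\sigma^2$, which implies $\mathbb E\|Z_t\|_{\rm F}^2\le\alpha\sigma^2$.

Write $t=jN+i-1$ with $1\le i\le N$. Split $Z_t=Z_t'+Z_t''$, where $Z_t'$ follows the same recursion started from zero at time $jN-1$. Then $\mathbb E\|Z'_t\|_{\rm F}^2\le\alpha\sigma^2(1-\beta^i)$ and $\mu_t\ge1-\beta^i\ge\alpha$. Using $\beta^i\le(1+i\alpha)^{-1}$, we get
$$\mathbb E\frac{\|Z_t'\|_{\rm F}+\alpha\|\zeta_t\|_{\rm F}}{\mu_t}\le2\sigma\sqrt{\frac\alpha{1-\beta^i}}\le2\sigma\big(\sqrt\alpha+i^{-1/2}\big).$$
If window $j$ starts with a reset, then $Z_t''=0$. Otherwise $\|Z_t''\|_{\rm F}\le\|Z_{jN-1}\|_{\rm F}$ and $\mu_t\ge1-\beta^N\ge1/2$. Therefore $\mathbb E[\|Z_t''\|_{\rm F}/\mu_t]\le2\sigma\sqrt\alpha$.

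The average of $i^{-1/2}$ over $t<T$ is at most $2\sqrt N\lceil T/N\rceil/T\le3\sqrt\alpha$. Adding the bounds proves the lemma. ∎

## C Proofs of the Convergence Rates

*Proof of Theorem 4.2.* Let $\bar G=\max_{t<T}\mathbb E\|F_t\|_{\rm F}$, which is finite because all increments of $W_t$ are bounded. Put
$$\mathcal E=\frac\Delta{\gamma T}+rLN\gamma+\sigma\sqrt{r\alpha},\qquad y=\frac{\sqrt rN\gamma\bar G}a,\qquad\kappa=\frac{NT\gamma^2}{a^2}.$$
Lemma B.3 gives $\Delta/(\gamma T)+\mathbb E\Xi\le30(\mathcal E+y)$. Smoothness implies $\|F_t\|_{\rm F}^2\le2L(f(W_t)-\inf f)$. By (11) and Jensen's inequality, $\bar G^2\le60L\gamma T(\mathcal E+y)$. Consequently
$$y^2\le60\kappa\,\mathcal E(\mathcal E+y),$$
so $y\le\max\{1,120\kappa\}\,\mathcal E$. Equations (11) and (12) now prove (5) for $\tau=0$.

The final Landing steps leave $P_B$ and $P_A$ unchanged. By (8), each contracts both $\|C\|$ and $\|CA\|$ by the factor $1-\rho$, which proves the bound on $\hat C$. By Proposition 4.1, their total effect on the product has rank at most $r$ and norm at most $\frac65\cdot2\gamma/(\rho N)\le\gamma/16$. They therefore change $\|R\|_*$ by at most $rL\gamma$, and (5) holds for every $\tau$.

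In (i) and (ii), $NT\gamma^2=O(1)$, and the rates follow by substitution. For (iii), run Algorithm 1 with $a=a_-$ on the same samples. For large $T$ we have $3N\gamma\le a_-$. By induction, every window is joint and the two trajectories coincide. Then $S_t=\Pi_{B_t,A_t}F_t$, so (5) and the last bound of Proposition 4.1 give the claim. ∎

## D Proofs of the Lower Bounds

This appendix first shows that small violation limits the rotation of the basis. It then constructs an objective on which progress requires rotation. The notation introduced here is local to the appendix.

### D.1 Violation Controls Rotation

**Lemma D.1.** If $C_0=0$, then (6) and (7) imply $\sum_{t<T}\|P_{B_{t+1}}-P_{B_t}\|\le T\sqrt{12v}$.

*Proof.* By Cauchy–Schwarz, it suffices to prove
$$\|P_{B_{t+1}}-P_{B_t}\|^2\le6(\|C_t\|+\|C_{t+1}\|).$$
The left side is at most one, so we may assume that both violations are at most $1/2$. Then (8) and the skew-symmetry of $B_t^\top D_t$ give
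$$\|D_t\|^2\le\|C_{t+1}\|+\|C_t\|+\sqrt{3/2}\,\|C_t\|\|D_t\|.$$
The last term is at most $\frac12\|D_t\|^2+\frac38\|C_t\|$, so $\|D_t\|^2\le3(\|C_t\|+\|C_{t+1}\|)$. Finally,
$$\|P_{B_{t+1}}-P_{B_t}\|=\|(I-P_{B_t})D_tB_{t+1}^\dagger\|\le\sqrt2\|D_t\|.\qquad∎$$

### D.2 A Chain with Rotation Gates

Put $p=\lceil r/2\rceil$, $s=\lfloor r/2\rfloor$ and $m=p+2r$, so that $s\le p\le2s$ and $r\le3s$. Split $I_m=[U_1,U_2]$ into blocks of $p$ and $2r$ columns. Split $W=[X,Y,Z]$ into blocks of $p$, $2r$ and $n'$ columns. The block $X$ pins $p$ directions of the basis, $Z$ stores progress along the chain, and $Y$ operates the gates.

The *data* of a chain of length $K$ are, for $1\le k\le K$:

- matrices $V_k\in\mathbb R^{n'\times p}$ such that $[V_1,\dots,V_K]$ has orthonormal columns;
- orthogonal projectors $\Omega_k$ of rank $r$ on $\mathbb R^{2r}$;
- symmetric orthogonal matrices $M_k$ with $M_k\Omega_kM_k=I-\Omega_k$.

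For any $\Omega_k$, such an $M_k$ is obtained by exchanging orthonormal bases of its range and kernel.

We use the matrix Huber function $h(Y)=\max_{\|D\|\le1}\{\langle D,Y\rangle-\frac12\|D\|_{\rm F}^2\}$. Its gradient is the Frobenius projection onto the operator-norm unit ball. The gradient is therefore $1$-Lipschitz and has operator norm at most one. Duality and the choice $D={\rm polar}(Y)$ give
$$\|Y\|_*-\tfrac12{\rm rank}\,Y\le h(Y)\le\|Y\|_*.\tag{14}$$
With $\Theta_k=U_1V_k^\top$, define
$$x_k=\frac{\langle\Theta_k,Z\rangle}p,\qquad y_k=\frac{\langle U_2M_k,Y\rangle}p,\qquad q_k=\frac{\langle U_2\Omega_k,Y\rangle-h(Y)/8}s.$$

Let $u(1)=0$, with $u'(t)=-|t|$ for $t\le1/2$ and $u'(t)=t-1$ for $t\ge1/2$. Then $u\ge0$, $u(0)=1/4$, $u'$ is $1$-Lipschitz, and $|u'(t)|={\rm dist}(t,\{0,1\})$. Fix three smooth functions on $\mathbb R$:

- $\omega$ equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/9,\infty)$;
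- $\chi$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/3,\infty)$;
- $\psi$ has compact support, and $\psi(t)=t$ on $[-2,2]$.

For a vertex $z\in\{0,1\}^K$ other than $\mathbf 1$, let $k(z)$ be the index of its first zero. For $\eta\in(0,1)$ and $\ell>0$, set
$$\phi(x,Y)=p\sum_ku(x_k)+\eta p\sum_{z\ne\mathbf 1}\omega(\|x-z\|_2^2)\Big[\psi(y_{k(z)})-\eta\,x_{k(z)}\chi(q_{k(z)})\Big],$$
$$f(W)=\tfrac12\|X-\ell U_1\|_{\rm F}^2+\tfrac12\|Y-U_2\|_{\rm F}^2+\tfrac12\Big\|Z-\sum_kx_k\Theta_k\Big\|_{\rm F}^2+\phi(x,Y).$$
Let $B_0$ consist of the first $r$ columns of $I_m$, and let $A_0=B_0^\top[\ell U_1,U_2,0]$.

**Lemma D.2 (Regularity).** There are universal constants $L_0,c_0$ such that $f$ is $L_0$-smooth, $\inf f\ge-c_0r$, and $f(W_0)\le c_0rK$.

*Proof.* The three quadratic terms and $p\sum_ku(x_k)$ are each $1$-smooth in $W$. The summands indexed by $z$ have disjoint closed supports, on which $|x_{k(z)}|\le1/3$. As a function of $(x,y_{k(z)},q_{k(z)})$, each summand has value, gradient and Hessian bounded by a universal constant.

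The map $W\mapsto(x,y_k,q_k)$ is $cr^{-1/2}$-Lipschitz, and its derivative is $(c/r)$-Lipschitz. Each summand multiplied by $\eta p$ is therefore $c$-smooth. Since the supports are disjoint, so is their sum. This sum is bounded in absolute value by $cr$, so $\inf f\ge-cr$ and $f(W_0)\le r+pK/4+cr$. ∎

**Lemma D.3 (Closed gate).** If $\Omega_kU_2^\top B'=0$ and $\|P_B-P_{B'}\|\le1/8$, then $\chi(q_k)=0$ at $W=BA$ for every $A$.

*Proof.* We have $Y=P_BY$ and $P_{B'}U_2\Omega_k=0$, so $\langle U_2\Omega_k,Y\rangle\le\|Y\|_*/8$. By (14), $q_k\le r/(16s)<1/4$. ∎

### D.3 No Early Stationary Points

**Lemma D.4.** There is a universal $\eta$ with the following property. For all $r\ge2$, $K$ and $\bar f$, there is an $\ell$, independent of the data, such that
$${\rm rank}\,B=r,\quad f(BA)\le\bar f,\quad x_K=0\qquad\Longrightarrow\qquad\|R\|_*>\eta^3r.$$

*Proof.* The constants $c$ below do not depend on $\eta$, which is taken sufficiently small. Put $\varepsilon=\eta^3r$ and $F=\nabla f(BA)$, and suppose that $\|R\|_*\le\varepsilon$.

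*Step 1: the basis splits.* Write $o(1)$ for quantities that vanish as $\ell\to\infty$, uniformly in the data and in $(B,A)$. On the sublevel set, $X-\ell U_1$ and $Y$ are bounded independently of $\ell$. So is $F$, because $\|F\|_{\rm F}^2\le2L_0(\bar f+c_0r)$.

From $(I-P_B)X=0$ we get $(I-P_B)U_1=o(1)$. The symmetric matrix $U_2^\top P_BU_2$ is then idempotent up to $o(1)$ and has trace $s+o(1)$. Rounding its eigenvalues gives an orthogonal projector $Q$ of rank $s$ with
$$P_B=U_1U_1^\top+U_2QU_2^\top+o(1).$$
Put $F_2=U_2^\top F$. For large $\ell$, equation (2) and $Y=P_BY$ yield
$$\|U_1^\top F\|_*\le2\varepsilon,\quad\|QF_2\|_*\le2\varepsilon,\quad\|F_2P_A\|_*\le\varepsilon,\quad\|(I-Q)U_2^\top Y\|_*\le\varepsilon.\tag{15}$$

*Step 2: $x$ is near a vertex.* For a unit vector $w\in\mathbb R^K$, the matrix $[0,0,\sum_kw_k\Theta_k]$ has norm one and columns in the range of $U_1$. Its inner product with $F$ is $w^\top\nabla_x\phi$. Hence
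$$2\varepsilon\ge\|\nabla_x\phi\|_2\ge p\,{\rm dist}(x,\{0,1\}^K)-c\eta p.$$
Thus $\|x-z\|_2<1/4$ for some vertex $z$, and $x_K=0$ forces $z_K=0$. Let $k=k(z)$. Near $x$, only the summand of $z$ is present, with $\omega=1$. Since $u'(x_k)\le0$,
$$\partial_{x_k}\phi\le-\eta^2p\,\chi(q_k).$$
As $\eta^2p>2\varepsilon$, a contradiction follows once we show that $q_k\ge1/3$.

*Step 3: $Y$ is near $U_2Q$.* The $Y$-block of $F$ is $Y-U_2+\nabla_Y\phi$, where
$$\nabla_Y\phi=\eta\psi'(y_k)U_2M_k-\eta^2\frac ps\,x_k\chi'(q_k)\big(U_2\Omega_k-\tfrac18\nabla h(Y)\big).$$
This matrix has norm at most $c\eta$ and rank at most $2r$. The first, second and fourth bounds in (15) therefore give
$$\|Y-U_2Q\|_*\le c\eta r.\tag{16}$$
In particular, $|y_k|\le(s+c\eta r)/p<2$, so $\psi'(y_k)=1$. The matrix $\Gamma=I-U_2^\top\nabla_Y\phi$ then satisfies
$$\|\Gamma\|\le2,\qquad\|\Gamma\Gamma^\top-I+2\eta M_k\|\le c\eta^2.\tag{17}$$

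*Step 4: $Q$ nearly commutes with $M_k$.* Put $\hat\Gamma=[0,\Gamma,0]$. Since $U_2^\top U_1=0$, we have $F_2=U_2^\top W-\hat\Gamma$. As $W(I-P_A)=0$, it follows that $F_2(I-P_A)=-\hat\Gamma(I-P_A)$. Hence
$$F_2\hat\Gamma^\top Q=F_2P_A\hat\Gamma^\top Q+\hat\Gamma(I-P_A)(QF_2)^\top,$$
and this matrix has nuclear norm at most $6\varepsilon$ by (15). We also have $F_2\hat\Gamma^\top=U_2^\top Y\Gamma^\top-\Gamma\Gamma^\top$. The last bound in (15) now gives $\|(I-Q)\Gamma\Gamma^\top Q\|_*\le8\varepsilon$. By (17), $\|(I-Q)M_kQ\|_*\le c\eta r$, and therefore
$$\|Q-M_kQM_k\|_*=\|M_kQ-QM_k\|_*\le2\|(I-Q)M_kQ\|_*\le c\eta r.$$

*Step 5: the gate is open.* Since $M_k\Omega_kM_k=I-\Omega_k$,
$$2\,{\rm tr}(Q\Omega_k)-s={\rm tr}\big((Q-M_kQM_k)\Omega_k\big)\ge-c\eta r.$$
Together with (14) and (16), this gives $q_k\ge\frac12-\frac18-c\eta\ge\frac13$, which is the required contradiction. ∎

### D.4 The Resisting Oracle

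*Proof of Theorem 4.3.* Take $K=\lfloor8T\sqrt{12v}\rfloor+1$ and $n'=pK+2rT$. The objective will be
$$W\mapsto\frac L{L_0}\lambda^2f(W/\lambda),\qquad\lambda^2=\frac{L_0\Delta}{2c_0LrK},$$
with initial pair $(B_0,\lambda A_0)$. By Lemma D.2, it is $L$-smooth with gap at most $\Delta$. Choose $\ell$ from Lemma D.4 with $\bar f=c_0rK+L_0\Delta'/(L\lambda^2)$. We work in unscaled variables and choose the data while the method runs.

During stage $k$, the matrices $V_l$ for $l<k$ and $(\Omega_l,M_l)$ for $l\le k$ are fixed. There is also a reference basis $B^{(k)}$ with $\Omega_kU_2^\top B^{(k)}=0$. Such an $\Omega_k$ exists because $U_2^\top B^{(k)}$ has rank at most $r$. Stage $1$ uses $B^{(1)}=B_0$. Whenever a new $V_l$ is fixed, its columns are chosen orthogonal to those of the earlier $V$'s and to the rows of the $Z$-blocks of all queries made so far.

Consider a query in stage $k$ with $\|P_{B_t}-P_{B^{(k)}}\|\le1/8$. For every later choice of the data, $x_l=0$ for all $l\ge k$ at this query. Any vertex $z$ contributing to $\phi$ or its gradient then has $z_l=0$ for $l\ge k$, so $k(z)\le k$. Moreover, $\partial_{x_l}\phi=0$ for $l\ge k$, because $u'(0)=0$, $x_l-z_l=0$, and $\chi(q_k)=0$ by Lemma D.3. The value and gradient of $f$ therefore depend only on data already fixed, and the oracle returns them.

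At the first query with $\|P_{B_t}-P_{B^{(k)}}\|>1/8$, fix $V_k$. If $k<K$, set $B^{(k+1)}=B_t$, choose $(\Omega_{k+1},M_{k+1})$, and answer the query in stage $k+1$. If $k=K$, all data are fixed, and this and all later queries are answered from the completed function.

If all $K$ stages end, the total rotation exceeds $K/8>T\sqrt{12v}$, so (7) fails by Lemma D.1. Otherwise, complete the data after the run. Choose the remaining $V_l$ orthogonal also to the rows of the candidates' $Z$-blocks. This is possible because the queries and candidates together contribute at most $2rT$ dimensions. All answers are consistent with the completed function, and every candidate has $x_K=0$.

By Lemma D.4, each candidate within the loss margin satisfies, after rescaling,
$$\|R\|_*\ge\frac L{L_0}\lambda\eta^3r=c\sqrt{rL\Delta/K}.$$
Since $K\le28(1+T\sqrt v)$, the theorem follows. ∎

### D.5 The Optimal Trade-off

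*Proof of Corollary 4.4.* For the upper bound, run Algorithm 1 with $a=\infty$, $\rho=1/2$, $\tau=0$ and
$$N=\Big\lceil\max\Big\{80,\sqrt{2/v},\ \sigma\sqrt{T/(L\Delta)}\Big\}\Big\rceil,\qquad\alpha=\frac1N,\qquad\gamma=\sqrt{\frac\Delta{rLNT}}.$$
The hypothesis on $T$ gives (4), and Proposition 4.1 gives $\|C_t\|\le v$. By (10) and the bound on truncations, $\|W_t-W_0\|_{\rm F}\le2\sqrt r\gamma T$. Together with $\|F_0\|_{\rm F}^2\le2L\Delta$, this bounds the loss increase uniformly, so the method is admissible. Equation (5) gives
$$\mathbb E\|\hat R\|_*\le c\big(\sqrt{rL\Delta N/T}+\sigma\sqrt{r/N}\big),$$
which has the stated order.

For the lower bound, exact gradients satisfy Assumption 4.1 and $T\sqrt v\ge1$. Theorem 4.3 therefore supplies the second term.

For the first term we use the bounded-variance lower bound of Arjevani et al. (2023). It provides universal constants $c_1,c_2>0$ such that the following holds for $\varepsilon\le c_1\sqrt{L\Delta}$. Suppose a randomized algorithm guarantees $\mathbb E\|\nabla g\|_2\le\varepsilon$ at its output in every dimension, for every $L$-smooth $g$ with $g(0)-\inf g\le\Delta$ and every unbiased gradient oracle of variance at most $\sigma^2$. Then it makes at least $c_2L\Delta\sigma^2\varepsilon^{-4}$ queries.

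Given such a $g$ on $\mathbb R^d$, take $m=r$, $B_0=I_r$ and $A_0=0$. Split $W$ into $d$ square blocks and set
$$f(W)=g\big(r^{-1/2}\,{\rm tr}\,W^{(1)},\dots,r^{-1/2}\,{\rm tr}\,W^{(d)}\big).$$
The linear map inside $g$ has an isometric adjoint, so smoothness, gap and oracle variance are preserved. Every candidate has an invertible $B$, so $R=\nabla f$. All $r$ singular values of $\nabla f$ equal $\|\nabla g\|_2/\sqrt r$, and hence $\|R\|_*=\sqrt r\,\|\nabla g\|_2$. Taking $\varepsilon$ to be a small universal multiple of $(L\Delta\sigma^2/T)^{1/4}$ gives the first term. The larger of the two lower bounds is at least half their sum. ∎
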